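\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\nb}{\bar\nabla}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
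\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\title{Random Restarts With Equal Basins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agreement among random restarts is weak evidence for uniqueness, because a second solution may have a very small basin of attraction. We show that for real-analytic systems this obstacle can be removed by the choice of solver. We construct a descent flow, on a complex neighborhood of the search region, under which all regular solutions have basins of exactly the same, known size. The flow uses only the value and Jacobian of the system at the current point. Its one tuning parameter must exceed a threshold that is at most logarithmic in the condition number and stays bounded through bifurcations of finite multiplicity. With $K$ regular solutions, $n$ successful runs then agree with probability exactly $K^{1-n}$, so evidence for uniqueness accumulates exponentially fast, with no prior on basin sizes. One value of the parameter serves a prevalent compact family of problems, and it serves every compact family of mixed-logit pricing games with finitely many consumer types. For arbitrary bounded analytic systems in $d$ unknowns with a random right-hand side, $N$ runs miss a solution with probability at most $\exp(-cN^{1/(d+1)})$, and no restart method has a better exponent.
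\end{abstract}

\section{Introduction}

A researcher who cannot prove that a system of equations has one solution will often solve it from many random starting points and check that the answers agree. This check is persuasive only if three conditions hold:
\begin{itemize}
\item The solver is able to return every solution.
\item It returns every solution with positive probability.
\item None of these probabilities is much smaller than the others.
\end{itemize}
Familiar solvers can fail each of them. Path-following methods miss disconnected branches, fixed-point iterations miss unstable solutions, and a stable solution can have an arbitrarily small basin. These failures matter in applications. \citet{besanko} find equilibria of a dynamic oligopoly model that the standard algorithm cannot compute. In mixed-logit pricing models \citep{blp,conlon}, counterfactuals rest on a uniqueness that is seldom known to hold.

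\citet{nc} give a statistical account of the restart experiment. They treat the outputs of a dynamic solver as categorical data and place priors on the basin sizes. Under their priors, belief that the observed basin is large concentrates exponentially, while belief in uniqueness concentrates polynomially, with an exponent set by the prior. They conclude that uniqueness is inherently the harder inference. They also stress that their conclusions concern the solver, and carry over to the problem only if all solutions are visible to it.

This paper constructs a solver that meets all three conditions, the last with exact equality. It applies to real-analytic systems in any dimension. It is a dynamic solver in the sense of Nehzati and Cussen, provided the state is allowed to be complex. Above a threshold for its tuning parameter, every regular solution has the same basin size, and a degenerate isolated solution has that size times its multiplicity. Stability, index and distance to the other solutions play no role.

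Restart evidence from this solver is therefore evidence about the problem itself. If there are several solutions, all regular, then twenty successful runs agree with probability below $2\times10^{-6}$. The polynomial rate is thus not intrinsic to restarts. The cost is that many runs end in a detectable failure. We compute this cost exactly and show that its order is unavoidable in the worst case.

Section~\ref{sec:related} discusses earlier methods, and Section~\ref{sec:strategy} explains the approach. Section~\ref{sec:model} defines the solver and states the main result, Theorem~\ref{thm:equal}. Section~\ref{sec:inference} derives the rates of inference. Section~\ref{sec:application} verifies the hypotheses for mixed-logit pricing, with no genericity assumption. Section~\ref{sec:limits} describes what the results do not give, and Section~\ref{sec:conclusion} concludes. Proofs that are only sketched in the text are given in full in the appendices.

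\section{Related Methods}\label{sec:related}

We draw on work in three areas: the statistics of restarts, the sampling of roots, and allocation by gradient flows.

\paragraph{Inference With Unknown Basin Sizes}
Stopping rules for multistart \citep{boender} and the framework of \citet{nc} take the solver as given and model its basin sizes as unknown. Their conclusions depend on the prior weight of small basins. We change the solver so that the basin sizes are known.

\paragraph{Equiprobable Roots}
For a polynomial system with the B\'ezout number of regular roots, a uniformly chosen path of a total-degree homotopy ends at a uniformly chosen root. \citet{bp} prove the same for their randomized homotopy; see also \citet{bl}. These methods rely on a root count that is constant along the homotopy, which a general analytic system lacks. One can replace the system by a polynomial approximation \citep{boyd}, but the required accuracy grows without bound near a bifurcation. For general real systems, \citet{chok} samples a Jacobian-weighted residual density by Markov chain Monte Carlo. It gives regular roots equal mass in the limit of vanishing noise.

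\paragraph{Gravitational Allocation}
The closest idea is due to \citet{st} and \citet{nsv}. For a Gaussian entire function $f$ of one variable, the gradient flow of $\log|f(w)|^2-|w|^2$ has basins of equal area, because it has constant divergence and equal sinks. Our solver reduces to this flow in one variable, and our basin computation follows their idea. The higher-dimensional version of \citet{cppr} sums a force over the target points. It cannot serve as a solver, since it needs the points in advance.

\paragraph{The Gap Between Allocation and Solving}
For a system $F$ in several variables, the gradient of $\log|F|^2$ no longer has constant divergence. We restore this property with a positive definite preconditioner computed from $F$ and its Jacobian. The identity behind it is a matrix form of the Poincar\'e--Martinelli formula of value distribution theory \citep{levine,gk}. Logarithmic bounds on the number of zeros, like the one our theorem implies, are also known \citep{buhovsky}. To our knowledge, the solver, its exact basin sizes for $d\ge2$, and the consequences for restart inference are new.

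\section{Statistical strategy}\label{sec:strategy}

\subsection{Problems and Solvers}

Let $X\subset\R^d$ be compact and convex with nonempty interior. A \emph{problem} is a map $F$ into $\R^d$ that is real analytic near $X$ and not identically zero. Its \emph{solutions} are its zeros in $X$, and $K$ is their number. Fixed-point problems and first-order conditions have this form.

The map $F$ extends holomorphically to a neighborhood of $X$ in $\CC^d$. We call a zero $z$ \emph{isolated} if it is isolated among the complex zeros, and \emph{regular} if $\det DF(z)\ne0$. The \emph{multiplicity} $m_z$ of an isolated zero is the number of complex solutions of $F=\theta$ near $z$, for any small regular value $\theta$. It is at least one, with equality exactly when $z$ is regular.

Following \citet{nc}, a dynamic solver sends an initial condition to the limit of an autonomous flow, or to the failure state $\dagger$. Initial conditions are drawn independently from a law $\mu$. The basin $B_z$ is the set of initial conditions sent to $z$, and its size is $s_z=\mu(B_z)$. A run is \emph{successful} if its limit is a solution. Every other outcome is recorded as $\dagger$.

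\subsection{Statistical Reduction}

We want the law of a run to depend on the problem only through $K$. This cannot in general be achieved on $X$ itself.

\begin{example}[A squeezed basin]\label{ex:cubic}
Let $F(x)=x^3-\theta_1x-\theta_2$ on $X=[-2,2]$, with $\theta$ uniform on $[-1,1]^2$ and $\mu$ uniform on $X$. By scaling, there are three solutions in $[-\varepsilon,\varepsilon]$ with probability $c\varepsilon^5$, for small $\varepsilon$. A dynamic solver that can return all three has them as rest points, so the middle basin lies between the outer two solutions. Taking $\varepsilon=1/N$ shows that, for every dynamic solver on $X$, $N$ runs miss a solution with probability at least $cN^{-5}/2$ when $N$ is large.
\end{example}

In the complex domain no solution is trapped between others. Solutions also do not vanish at a bifurcation: they leave $\R^d$ and keep their basins. For Example~\ref{ex:cubic}, the solver below misses a solution with probability at most $3(3/4)^N$, for every $\theta$.

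\section{Model}\label{sec:model}

\subsection{The Solver}

Write $w=x+iy\in\CC^d$, $\partial_j=\frac12(\partial_{x_j}-i\partial_{y_j})$ and $\bar\partial_j=\frac12(\partial_{x_j}+i\partial_{y_j})$. For a real function $h$, let $\nb h=(\bar\partial_jh)_j$, which is half its Euclidean gradient, and let $\Lv h=(\bar\partial_j\partial_kh)_{j,k}$ be its complex Hessian. A star denotes the conjugate transpose and $\adj$ denotes the adjugate, which is $1$ when $d=1$.

\begin{assumption}[Restart design]\label{ass:design}
The state space $\Omega$ and the weight $\psi$ are of one of two types.
\begin{description}
\item[Bounded design.] The function $\psi:\CC^d\to[0,\infty)$ is smooth and convex, and $\Lv\psi$ is positive definite. The set $\Omega=\{\psi<1\}$ is bounded, $X\subset\{\psi\le\frac12\}$, and $F$ is holomorphic near $\overline\Omega$.
\item[Polynomial design.] The map $F$ is polynomial, $\Omega=\CC^d$, and $\psi=\log(1+|w|^2)$.
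\end{description}
\end{assumption}

Every problem admits a bounded design. Take $\psi=\psi_0(x)/(2\varepsilon)+|y|^2/\varepsilon^2$, where $\varepsilon$ is small and $\psi_0$ is the distance to $X$ mollified at scale $\varepsilon$.

Fix a tuning parameter $\lambda>0$ and put
\[
G=\lambda\Lv\psi,\qquad d\nu=\frac{d!}{\pi^d}\det G\;d\vol,\qquad p=\frac1{\nu(\Omega)},\qquad \mu=p\,\nu .
\]
The restart law $\mu$ depends on neither $F$ nor $\lambda$. The number $p$ equals $c_\psi\lambda^{-d}$ for a constant $c_\psi$ of the design.

\begin{remark}\label{rem:ellipsoid}
If $\psi=|x-x_0|^2/R^2+|y|^2/r^2$, then $\mu$ is uniform on an ellipsoid and
\[
p=\Bigl(\frac{2Rr}{\lambda(R^2+r^2)}\Bigr)^d .
\]
In the polynomial design, $\mu$ has density $d!\,\pi^{-d}(1+|w|^2)^{-d-1}$ and $p=\lambda^{-d}$.
\end{remark}

\begin{definition}[Equal-basin solver]\label{def:solver}
Let $J=DF$, and let $Z$ be the zero set of $F$ in $\Omega$. Where $F\ne0$, define
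\begin{align*}
u&=\log|F|^2-\lambda\psi, &
H&=\frac1{|F|^2}\,J^*\Bigl(I-\frac{FF^*}{|F|^2}\Bigr)J,\\
A&=\int_0^1\adj\bigl((1-t)G+tH\bigr)\,dt, &
W&=-A\,\nb u=-A\Bigl(\frac{J^*F}{|F|^2}-\lambda\nb\psi\Bigr).
\end{align*}
Let $\chi=1-\psi$ in the bounded design and $\chi=1$ in the polynomial design. The solver follows $\dot w=Q(w)$, where $Q=\chi|F|^{2d}W$. At zeros of $F$ we set $Q=0$ and $u=-\infty$.
\end{definition}

This is preconditioned gradient descent on a weighted residual. The integrand in $A$ is a polynomial in $t$, so $Q(w)$ is an explicit expression in $w$, $F(w)$ and $DF(w)$.

\begin{lemma}\label{lem:local}
Under Assumption~\ref{ass:design}:
\begin{enumerate}
\item $Q$ is locally Lipschitz on $\overline\Omega$ and vanishes on $Z\cup\partial\Omega$.
\item On $\Omega\setminus Z$, the matrix $A$ is positive definite, and the real divergence of $W$ is $2\det G$.
\item Near a regular zero $z$,
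\begin{equation}\label{eq:newton}
W=-\frac{|\det J|^2}{d\,|F|^{2d}}\,J^{-1}F+O\bigl(|w-z|^{2-2d}\bigr).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proofsketch}
Both $G$ and $H=\Lv\log|F|^2$ are complex Hessians, so the Piola identity applies to $A$. This leaves $\dv W=-2\tr(A(H-G))=2(\det G-\det H)$, and $H$ is singular. See Appendix~\ref{app:local}.
\end{proofsketch}

By (i), $Q$ defines a dynamic solver on the closed convex set $\overline\Omega$. By (iii), it is a rescaled Newton flow to first order at each regular zero, which is therefore exponentially stable.

\subsection{Equal Basins}

One hypothesis is needed. It keeps a basin from extending to the edge of the state space.

\begin{definition}[Resolved zero]\label{def:resolved}
An isolated zero $z\in\Omega$ is \emph{resolved} if there are $b\in\R$ and a bounded open set $O\ni z$, with $\overline O\subset\Omega$, such that $\{w\in\Omega:u(w)\ge b\}$ is compact and contains $\partial O$. A problem is resolved if all its solutions are.
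\end{definition}

We show in the next subsection that every isolated solution is resolved once $\lambda$ is large enough.

\begin{theorem}[Equal basins]\label{thm:equal}
Under Assumption~\ref{ass:design}, every resolved zero $z$ of $F$ has basin size
\[
s_z=m_z\,p .
\]
In particular, if the problem is resolved and its solutions are regular, then a run succeeds with probability $Kp$, and the output of a successful run is exactly uniform on the solution set.
\end{theorem}
\begin{proofsketch}
After a change of speed, the flow expands $\nu$ at unit rate. By \eqref{eq:newton}, each regular zero absorbs one unit of flux. Since $u$ increases backward in time, no orbit that ends at a resolved zero comes from the boundary or from another zero. The flux absorbed at $z$ is thus produced entirely inside $B_z$, which gives $\nu(B_z)=m_z$. See Appendix~\ref{app:equal}.
\end{proofsketch}

The first statement assumes nothing about the other zeros of $F$. They may be degenerate or form a continuum.

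\subsection{Prevalence of Resolved Problems}

In the bounded design, fix $\rho>0$ such that every closed complex ball of radius $\rho$ centered in $X$ lies in $\{\psi\le\frac34\}$. A \emph{compact family} is a collection of problems $F_\theta$ that share a bounded design, where $\theta$ ranges over a compact set $\Theta\subset\R^k$ and $\theta\mapsto F_\theta$ is continuous for the supremum norm on $\overline\Omega$.

\begin{proposition}\label{prop:resolved}
\leavevmode
\begin{enumerate}
\item In the polynomial design, every isolated zero is resolved if $\lambda>\deg F$.
\item In the bounded design, let $|F|\le M$ on $\overline\Omega$. A solution at which $DF$ has least singular value $\sigma>0$ is resolved if $\lambda\ge16\log\bigl(3M/(\rho\sigma)\bigr)$.
\item Suppose that all solutions of all members of a compact family are isolated. Then there is $\lambda_0$ such that every member is resolved for every $\lambda\ge\lambda_0$.
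\item There is $D=D(d,k)$ with the following property. If a compact family is Lipschitz in $\theta$, then for Lebesgue-almost every real polynomial map $P$ of degree at most $D$, the family $F_\theta+P$ satisfies the hypothesis of (iii).
\end{enumerate}
\end{proposition}
\begin{proofsketch}
In (i), all superlevel sets of $u$ are compact. In the bounded design, it suffices to surround $z$ by a small sphere on which $|F|>Me^{-\lambda/8}$. A Taylor estimate gives (ii), and compactness gives (iii). Part (iv) holds because a nonisolated zero is a condition of infinite codimension. See Appendix~\ref{app:prevalence}.
\end{proofsketch}

A family will typically contain bifurcations, at which $\sigma=0$ and the bound in (ii) diverges. Part (iii) shows that the solver is unaffected, because one sphere encloses a whole cluster of merging solutions. Part (iv) says that such families are prevalent in the sense of \citet{hsy}. Its conclusion holds for \emph{every} $\theta$.

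\subsection{The Length of a Run}

Equal basins would be of little interest if each run searched the whole space. The next result shows that it does not. In the bounded design, let $b_0=\max_{\partial\Omega}u$. The level $b$ in Definition~\ref{def:resolved} is necessarily at least $b_0$. Hence a run that converges to a resolved zero has already entered $\overline O$ by the time $u\le b_0$.

\begin{proposition}\label{prop:length}
In the bounded design, measure length by $\|\xi\|^2=\xi^*(\Lv\psi)\xi$. For every $F$ and every $\lambda$, the part of a run on which $u>b_0$ has expected length at most $(d+1)/2$.
\end{proposition}

When $\psi=|w|^2$, this is Euclidean length in the unit ball. The proof is in Appendix~\ref{app:length}.

\section{Inference}\label{sec:inference}

Since the basin sizes are known, only the number of solutions remains to be inferred. We write $N$ for the number of runs and $n$ for the number of successful runs.

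\subsection{Number of Solutions}

Let $E_N$ be the event that exactly one distinct solution appears in $N$ runs. Let $H_n$ be the event that the first $n$ successful runs agree. Given a prior on problems, put $\pi_k=\PP(K=k)$.

\begin{theorem}[Exponential evidence for uniqueness]\label{thm:inference}
Fix a design and $\lambda$.
\begin{enumerate}
\item A resolved problem has $K\le1/p$, and $N$ runs miss one of its solutions with probability at most $K(1-p)^N$. If $K\ge2$, then $\PP(E_N)\le2(1-p)^N$.
\item For every prior on resolved problems with $\pi_1>0$,
\[
\PP(K\ne1\mid E_N)\le\frac{1-\pi_1}{\pi_1}\cdot\frac{2(1-p)^N}{1-(1-p)^N}.
\]
\item For a resolved problem with $K\ge1$ solutions, all regular, $\PP(H_n)=K^{1-n}$. No solver and restart law give a smaller value. For every prior on such problems with $\pi_1>0$,
\[
\PP(K=1\mid H_n)=\frac{\pi_1}{\sum_k\pi_kk^{1-n}}\ge1-\frac{1-\pi_1}{\pi_1}\,2^{1-n}.
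\]
\end{enumerate}
\end{theorem}
\begin{proof}
The basins are disjoint and have size at least $p$. So $Kp\le1$, and a given solution is missed with probability at most $(1-p)^N$. On $E_N$, at least one of any two fixed solutions is missed. This proves (i). Part (ii) follows from Bayes' rule, since $\PP(E_N\mid K=1)\ge1-(1-p)^N$ and $E_N$ is impossible when $K=0$.

If successful runs have law $(q_1,\dots,q_K)$, then $\PP(H_n)=\sum_jq_j^n\ge K^{1-n}$ by convexity. Equality holds for the uniform law, which Theorem~\ref{thm:equal} provides. Bayes' rule gives the rest of (iii).
\end{proof}

This does not conflict with the calculations of \citet{nc}. Their polynomial rates come from prior mass on basin shares just below one. In (iii), the share of a solution among successful runs lies in $\{1,\frac12,\frac13,\dots\}$.

\begin{remark}[Several observed outcomes]
Nehzati and Cussen leave inference from several distinct outcomes to future work. In the setting of (iii), a given pattern of agreements and failures, with $n$ successes and $j$ distinct solutions, has likelihood
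\[
K(K-1)\cdots(K-j+1)\,p^n(1-Kp)^{N-n}.
\]
The only unknown in this expression is $K$.
\end{remark}

\begin{remark}[Side conditions]\label{rem:filter}
Theorem~\ref{thm:inference} remains true if $K$ counts only the solutions that pass a further test, such as a second-order condition, and the others are recorded as $\dagger$.
\end{remark}

\subsection{The Optimal Rate Without a Parametric Family}

We now drop the assumption that the problem is resolved. Fix a bounded design, and let $\mathcal H$ be the class of all problems that are holomorphic near $\overline\Omega$ and satisfy $|F|\le1$ on $\overline\Omega$. Draw $\theta$ uniformly from $[-1,1]^d$ and consider the problem $F-\theta$.

A \emph{restart method} is any rule that assigns a solver and a restart law to each problem and each $N$. The rule may use full knowledge of the solutions. Let $R_N$ be the supremum over $F\in\mathcal H$ of the probability that $N$ independent runs miss a solution of $F-\theta$.

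\begin{theorem}[Minimax rate]\label{thm:minimax}
There are $c,C>0$, depending only on $X$ and the design, such that the following holds for all large $N$. The equal-basin solver with $\lambda=N^{1/(d+1)}$ has
\[
R_N\le\exp\bigl(-cN^{1/(d+1)}\bigr),
\]
and every restart method has $R_N\ge\exp\bigl(-CN^{1/(d+1)}\bigr)$.
\end{theorem}
\begin{proofsketch}
The problem is unresolved with probability $O(e^{-\lambda/16})$. Otherwise each solution is missed with probability at most $\exp(-c_\psi N/\lambda^d)$. For the lower bound, an oscillation of frequency $L$ and exponentially small amplitude has of order $L^d$ solutions with probability $e^{-O(L)}$. See Appendix~\ref{app:minimax}.
\end{proofsketch}

\section{Application}\label{sec:application}

We return to the worked example of \citet{nc}, multi-product pricing under mixed-logit demand. They argue that the solver of \citet{ms} prevalently has finitely many outcomes. We show that with finitely many consumer types, as in any simulated or quadrature implementation, \emph{every} market has finitely many equilibria and the equal-basin solver sees all of them.

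\subsection{The Pricing Problem}

There are $d$ products, with prices $x_j$ and marginal costs $c_j$. Write $j\sim k$ if one firm owns both products. There are finitely many consumer types $i$, with weights $a_i>0$, price coefficients $\alpha_i>0$, and choice probabilities
\[
S_{ij}(x)=\frac{e^{\delta_{ij}-\alpha_ix_j}}{1+\sum_ke^{\delta_{ik}-\alpha_ix_k}} .
\]
Put $S_j=\sum_ia_iS_{ij}$. Every Bertrand--Nash equilibrium in $(0,\infty)^d$ satisfies the first-order conditions
\begin{equation}\label{eq:foc}
F(x):=S(x)-\Delta(x)(x-c)=0,\qquad
\Delta_{jk}=\sum_ia_i\alpha_iS_{ij}\bigl(\mathbf 1_{j=k}-\mathbf 1_{j\sim k}S_{ik}\bigr).
\end{equation}
The primitives are $\theta=(a,\alpha,\delta,c)$.

\subsection{Verifying the Structural Conditions}

\begin{theorem}\label{thm:logit}
Fix the ownership structure, the number of types, and a compact set $\Theta$ of primitives. There are an ellipsoid design and a number $\lambda_0$ such that, for every $\theta\in\Theta$ and $\lambda\ge\lambda_0$, the system \eqref{eq:foc} has finitely many real solutions, and each has basin size $m_zp$ under uniform restarts. For fixed $(a,\alpha,\delta)$ and almost every $c$, all real solutions are regular.
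\end{theorem}
\begin{proofsketch}
The real solutions lie in a fixed box, and $F$ is holomorphic in a tube around $\R^d$. Along a complex curve of solutions, the prices would be rational functions of their own exponentials. The theorem of \citet{ax} rules this out, so Proposition~\ref{prop:resolved}(iii) applies. See Appendix~\ref{app:logit}.
\end{proofsketch}

By Theorem~\ref{thm:inference} and Remark~\ref{rem:filter}, belief in a unique equilibrium concentrates exponentially under every compactly supported prior on the primitives that gives uniqueness positive probability. As with any solver for \eqref{eq:foc}, each output must be checked separately for being an equilibrium.

\subsection{Illustrative Posterior Calculations}

Table~\ref{tab} compares Theorem~\ref{thm:inference}(iii) with the spike-and-slab posterior of \citet{nc}. Both priors give uniqueness probability one half.

\begin{table}[ht]
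\centering\small
\caption{Evidence after $n$ successful runs agree. The first two rows give the posterior probability of nonuniqueness.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & $n=5$ & $n=10$ & $n=20$ & $n=40$\\
\midrule
Unknown basins, uniform slab & $0.143$ & $0.083$ & $0.045$ & $0.024$\\
Equal basins, $\pi_k=2^{-k}$ (small $p$) & $0.034$ & $9.9\times10^{-4}$ & $9.5\times10^{-7}$ & $9.1\times10^{-13}$\\
Equal basins, $\max_{K\ge2}\PP(H_n)$ & $0.063$ & $2.0\times10^{-3}$ & $1.9\times10^{-6}$ & $1.8\times10^{-12}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Limits of Equal-Basin Inference}\label{sec:limits}

\subsection{Failed Runs}
With regular solutions, a success takes $1/(Kp)$ runs on average, and $1/p$ is typically exponential in $d$. The order $p\asymp\lambda^{-d}$ cannot be improved as a uniform guarantee. By Proposition~\ref{prop:resolved}(ii), the problem $F=(\sin Lx_j)_j$ is resolved with $\lambda=O(L)$. It has of order $L^d$ solutions, so under any solver one of them has basin size $O(L^{-d})$.

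\subsection{The Tuning Parameter}
The observed outcomes do not reveal whether an unseen solution is resolved. For a given $\lambda$, the evidence covers all isolated solutions of polynomial systems of degree below $\lambda$. In the bounded design, it covers all solutions with $\sigma\ge3M\rho^{-1}e^{-\lambda/16}$. The uniform thresholds in Proposition~\ref{prop:resolved}(iii) and Theorem~\ref{thm:logit} come from compactness, and we give no explicit bound for them.

\subsection{Smoothness and Numerical Error}
Finite smoothness cannot replace analyticity. If $\mathcal H$ is replaced by the unit ball of $C^k(X)$, every restart method has $R_N\ge cN^{-k}$; see Appendix~\ref{app:minimax}. Finally, like \citet{nc}, we analyze an ideal flow with exact outputs. Proposition~\ref{prop:length} bounds a path length. It does not bound the number of steps of a discretization, or the precision needed to tell nearby zeros apart.

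\section{Conclusion}\label{sec:conclusion}

For analytic problems, small basins are a feature of the solver and can be removed. An explicit first-order flow gives every resolved solution a basin proportional to its multiplicity. Restart evidence then concerns the solutions of the problem, and it supports uniqueness at an exponential rate. Explicit thresholds for pricing models, and discretizations with comparable guarantees, remain open.

\begin{thebibliography}{99}\small
\bibitem[Ax(1971)]{ax} J. Ax. On Schanuel's conjectures. \emph{Annals of Mathematics} 93, 1971.
\bibitem[Beltr\'an and Leykin(2012)]{bl} C. Beltr\'an and A. Leykin. Certified numerical homotopy tracking. \emph{Experimental Mathematics} 21, 2012.
\bibitem[Beltr\'an and Pardo(2011)]{bp} C. Beltr\'an and L. M. Pardo. Fast linear homotopy to find approximate zeros of polynomial systems. \emph{Foundations of Computational Mathematics} 11, 2011.
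\bibitem[Berry et~al.(1995)]{blp} S. Berry, J. Levinsohn, and A. Pakes. Automobile prices in market equilibrium. \emph{Econometrica} 63, 1995.
\bibitem[Besanko et~al.(2010)]{besanko} D. Besanko, U. Doraszelski, Y. Kryukov, and M. Satterthwaite. Learning-by-doing, organizational forgetting, and industry dynamics. \emph{Econometrica} 78, 2010.
\bibitem[Boender and Rinnooy Kan(1987)]{boender} C. G. E. Boender and A. H. G. Rinnooy Kan. Bayesian stopping rules for multistart global optimization methods. \emph{Mathematical Programming} 37, 1987.
\bibitem[Boyd(2002)]{boyd} J. P. Boyd. Computing zeros on a real interval through Chebyshev expansion and polynomial rootfinding. \emph{SIAM Journal on Numerical Analysis} 40, 2002.
\bibitem[Buhovsky et~al.(2024)]{buhovsky} L. Buhovsky, I. Polterovich, L. Polterovich, E. Shelukhin, and V. Stojisavljevi\'c. Persistent transcendental B\'ezout theorems. \emph{Forum of Mathematics, Sigma} 12, 2024.
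\bibitem[Chatterjee et~al.(2010)]{cppr} S. Chatterjee, R. Peled, Y. Peres, and D. Romik. Gravitational allocation to Poisson points. \emph{Annals of Mathematics} 172, 2010.
\bibitem[Chok(2026)]{chok} J. Chok. Sampling and counting equilibria of nonlinear dynamical systems with a Jacobian-corrected residual ensemble. arXiv:2612.35382, 2026.
\bibitem[Conlon and Gortmaker(2020)]{conlon} C. Conlon and J. Gortmaker. Best practices for differentiated products demand estimation with PyBLP. \emph{RAND Journal of Economics} 51, 2020.
\bibitem[Griffiths and King(1973)]{gk} P. Griffiths and J. King. Nevanlinna theory and holomorphic mappings between algebraic varieties. \emph{Acta Mathematica} 130, 1973.
\bibitem[Hunt et~al.(1992)]{hsy} B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the AMS} 27, 1992.
\bibitem[Levine(1960)]{levine} H. I. Levine. A theorem on holomorphic mappings into complex projective space. \emph{Annals of Mathematics} 71, 1960.
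\bibitem[Morrow and Skerlos(2011)]{ms} W. R. Morrow and S. J. Skerlos. Fixed-point approaches to computing Bertrand--Nash equilibrium prices under mixed-logit demand. \emph{Operations Research} 59, 2011.
\bibitem[Nazarov et~al.(2007)]{nsv} F. Nazarov, M. Sodin, and A. Volberg. Transportation to random zeroes by the gradient flow. \emph{Geometric and Functional Analysis} 17, 2007.
\bibitem[Nehzati and Cussen(2026)]{nc} M. Nehzati and D. Cussen. Inference from random restarts. arXiv preprint, February 2026.
\bibitem[Sodin and Tsirelson(2006)]{st} M. Sodin and B. Tsirelson. Random complex zeroes, II. Perturbed lattice. \emph{Israel Journal of Mathematics} 152, 2006.
\bibitem[Tougeron(1972)]{tougeron} J.-C. Tougeron. \emph{Id\'eaux de fonctions diff\'erentiables}. Springer, 1972.
\end{thebibliography}

\appendix

\section{Dynamic-Solver Arguments}

This appendix proves the local identities, then the basin formula, and then the length bound. We identify $\CC^d$ with $\R^{2d}$. A vector field $Y$ has divergence $2\operatorname{Re}\sum_j\partial_jY_j$, and the derivative of a real function $h$ along $Y$ is $2\operatorname{Re}\bigl((\nb h)^*Y\bigr)$.

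\subsection{Local Identities}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
(i) The matrix $A$ is a polynomial of degree at most $d-1$ in the entries of $H$. For fixed $J$, the expressions $H$ and $J^*F/|F|^2$ are positively homogeneous in $F$, of degrees $-2$ and $-1$. Hence $|F|^{2d}W$ is a finite sum of terms $a(w)h(F(w))$, where $a$ is smooth, and $h$ is smooth on $\CC^d\setminus\{0\}$ and positively homogeneous of degree at least one. Extended by $h(0)=0$, such a function is locally Lipschitz. The factor $\chi$ vanishes on $\partial\Omega$.

(ii) Since $F$ is holomorphic, differentiation gives $\nb\log|F|^2=J^*F/|F|^2$ and $\Lv\log|F|^2=H$. Thus $\Lv u=H-G$. The matrix $\Pi=I-FF^*/|F|^2$ is an orthogonal projection of rank $d-1$, so $H$ is positive semidefinite and $\det H=0$. Put
\[
G_t=(1-t)G+tH,\qquad A_t=\int_0^t\adj G_s\,ds .
\]
For $t<1$, both $G_t$ and its adjugate are positive definite. Hence so is $A=A_1$.

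The $(k,j)$ entry of $G_t$ is $\partial_jg_k$, where $g_k=\bar\partial_k(\lambda\psi+tu)$. The Piola identity, which uses only that the derivations $\partial_j$ commute, gives $\sum_j\partial_j(\adj G_t)_{jk}=0$. By Jacobi's formula,
\[
\sum_j\partial_j(A_t\nb u)_j=\tr\bigl(A_t(H-G)\bigr)=\int_0^t\frac{d}{ds}\det G_s\,ds .
\]
Therefore
\begin{equation}\label{eq:div}
\dv(-A_t\nb u)=2(\det G-\det G_t).
\end{equation}
Setting $t=1$ gives $\dv W=2\det G$.

(iii) Let $r=|w-z|$. Then $|F|\asymp r$, $H=O(r^{-2})$ and $\nb u=O(r^{-1})$. The part of $A$ of degree $d-1$ in $H$ is $d^{-1}\adj H$. Hence
\[
W=-\frac1d\adj(H)\frac{J^*F}{|F|^2}+O(r^{2-2d}).
\]
Now $\adj\Pi=FF^*/|F|^2$, so $\adj H=|F|^{-2d}\adj(J)FF^*\adj(J^*)$. Substituting $\adj(J^*)J^*=\overline{\det J}\,I$ and $\adj J=(\det J)J^{-1}$ gives \eqref{eq:newton}.
\end{proof}

\subsection{The Basin Formula}\label{app:equal}

Let $\varrho=d!\,\pi^{-d}\det G$ be the density of $\nu$. Put $V=W/(2\det G)$, and let $\Phi_t$ be the local flow of $V$ on $\Omega\setminus Z$. By Lemma~\ref{lem:local}(ii), $\dv(\varrho V)=\varrho$. Liouville's formula then gives
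\begin{equation}\label{eq:expand}
\nu(\Phi_tE)=e^t\nu(E)
\end{equation}
for every Borel set $E$ on which $\Phi_t$ is defined. Along this flow,
\begin{equation}\label{eq:descent}
\dot u=-\frac{(\nb u)^*A\,\nb u}{\det G}\le0,
\end{equation}
with strict inequality wherever $\nb u\ne0$.

By Lemma~\ref{lem:local}(i), the set $\Omega\setminus Z$ is invariant under $Q$, and there $Q$ is a positive multiple of $V$. The two fields have the same oriented orbits, so we may compute basins using $V$.

\begin{lemma}[Flux]\label{lem:flux}
Let $U$ be a bounded open set with smooth boundary and $\overline U\subset\Omega$. Suppose that $z\in U$ is the only zero of $F$ in $\overline U$. Then the inward flux of $\varrho V$ through $\partial U$ is $m_z-\nu(U)$.
\end{lemma}
\begin{proof}
First consider a regular zero and the small hypersurface $\{|F|=\varepsilon\}$ around it. Its area is $O(\varepsilon^{2d-1})$, so the error term in \eqref{eq:newton} has flux $O(\varepsilon)$. The real Jacobian determinant of $F$ is $|\det J|^2$. By the change of variables $\xi=F(w)$, the outward flux of $|\det J|^2J^{-1}F/|F|^{2d}$ equals that of $\xi/|\xi|^{2d}$ through a sphere in $\R^{2d}$, which is $2\pi^d/(d-1)!$. Since $\varrho V=d!\,W/(2\pi^d)$, the inward flux of $\varrho V$ tends to $1$ as $\varepsilon\to0$.

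Now replace $F$ by $F-\theta$, where $\theta\in\CC^d$ is a small regular value. This map has exactly $m_z$ zeros in $U$, all regular, and none on $\partial U$. The local identities use only holomorphy, so they apply to it. Remove small neighborhoods of its zeros and apply the divergence theorem. The inward flux through $\partial U$ is $m_z-\nu(U)$. As $\theta\to0$, the vector fields converge uniformly on $\partial U$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Let $O$ and $b$ be as in Definition~\ref{def:resolved}.

\emph{Step 1: a trapping region.}
Choose a closed ball $\mathcal B\subset O$ centered at $z$ that contains no other zero. By Sard's theorem, $u$ has a regular value $a<\min_{\partial\mathcal B}u$. Let $U=\{w\in\mathcal B:u(w)<a\}$. This is an open neighborhood of $z$, and $\Sigma=\partial U$ is a smooth compact hypersurface on which $u=a$. By \eqref{eq:descent}, $V$ points strictly into $U$ along $\Sigma$. So orbits never leave $U$, and each orbit meets $\Sigma$ at most once.

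\emph{Step 2: almost every point of $U$ converges to $z$.}
Let $U_t$ be the set of points of $U\setminus\{z\}$ at which $\Phi_t$ is defined. Then $e^t\nu(U_t)\le\nu(U)$ by \eqref{eq:expand}. Hence almost every orbit in $U$ has a finite forward lifetime. Such an orbit eventually leaves every compact subset of $\overline U\setminus\{z\}$, so it converges to $z$.

\emph{Step 3: backward orbits from $\Sigma$ exist for all time.}
Backward in time, $u$ does not decrease. Until it first meets $\partial O$, a backward orbit from $\Sigma$ stays in $\overline O\cap\{u\ge a\}$. Afterwards it stays in $\{u\ge b\}$. Both are compact subsets of $\Omega\setminus Z$, so the orbit exists for all negative times.

\emph{Step 4: the measure of the basin.}
Let $E=\{\Phi_{-t}(w):w\in\Sigma,\ t>0\}$, which is disjoint from $\overline U$. An orbit that converges to $z$ from outside $\overline U$ crosses $\Sigma$, so $B_z\subset\overline U\cup E$. Conversely, a point of $E\setminus B_z$ is carried at some rational time into the null set $U\setminus B_z$. By \eqref{eq:expand}, $E\setminus B_z$ is null. Thus $\nu(B_z)=\nu(U)+\nu(E)$.

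By Steps 1 and 3, the map $(w,t)\mapsto\Phi_{-t}(w)$ is a diffeomorphism from $\Sigma\times(0,\infty)$ onto $E$. By \eqref{eq:expand}, it pulls $\nu$ back to $e^{-t}\,df\,dt$, where $f$ is the inward flux measure of $\varrho V$ on $\Sigma$. Lemma~\ref{lem:flux} gives
\[
\nu(E)=f(\Sigma)\int_0^\infty e^{-t}\,dt=m_z-\nu(U).
\]
Hence $\nu(B_z)=m_z$, that is, $s_z=m_zp$.
\end{proof}

\subsection{Path Length}\label{app:length}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
Let $b>b_0$ be a regular value of $u$, and put $\mathcal D=\{w\in\Omega:u(w)>b\}$. By monotone convergence, it suffices to bound the expected length inside $\mathcal D$. This set is relatively compact in $\Omega\setminus Z$ and backward invariant. So \eqref{eq:expand} gives, for Borel $g\ge0$ vanishing outside $\mathcal D$ and $w\sim\mu$,
\begin{equation}\label{eq:occupation}
\EE\int g(\Phi_tw)\,dt=\int_0^\infty e^{-t}\,dt\int_{\mathcal D}g\,d\mu=\int_{\mathcal D}g\,d\mu,
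\end{equation}
where the first integral runs over the forward lifetime.

By the maximum principle, $b_0=2\log\max_{\overline\Omega}|F|-\lambda$. Since $\psi\ge0$, the function $u$ falls by at most $\lambda$ inside $\mathcal D$. Hence \eqref{eq:occupation} gives $\int_{\mathcal D}(-\dot u)\,d\mu\le\lambda$. Next, $AGA\le\tr(GA)A$ as Hermitian matrices, so \eqref{eq:descent} yields
\[
\|V\|^2\le\frac{\tr(GA)}{4\lambda\det G}\,(-\dot u).
\]
By \eqref{eq:occupation} and the Cauchy--Schwarz inequality, the square of the expected length is at most
\begin{equation}\label{eq:cs}
\frac14\int_{\mathcal D}\frac{\tr(GA)}{\det G}\,d\mu=\frac{\int_{\mathcal D}\tr(GA)}{4\int_\Omega\det G}.
\end{equation}

Write $\det(sG+tH)=\sum_{k<d}\binom dk s^{d-k}t^ke_k$. Simultaneous diagonalization shows that $e_k\ge0$. Differentiating in $s$, setting $s=1-t$ and integrating over $t\in[0,1]$ gives $\tr(GA)=\sum_{k<d}e_k$.

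The field $-A_t\nb u$ has nonnegative outward flux through $\partial\mathcal D$. So \eqref{eq:div} gives $\int_{\mathcal D}\det G_t\le\int_{\mathcal D}\det G$, a case of the comparison principle for the complex Monge--Amp\`ere operator. At $t=k/d$, the coefficient $\binom dk(1-t)^{d-k}t^k$ is the largest of $d+1$ binomial probabilities. Hence $\int_{\mathcal D}e_k\le(d+1)\int_{\mathcal D}\det G$. It follows that \eqref{eq:cs} is at most $d(d+1)/4$.
\end{proof}

\section{Prevalence Arguments}\label{app:prevalence}

We first give a criterion for a zero to be resolved. We then recall a classical fact about jets, and prove Proposition~\ref{prop:resolved}.

\begin{lemma}\label{lem:sphere}
In the bounded design, let $|F|\le M$ on $\overline\Omega$. Let $O$ be an open ball with $\overline O\subset\{\psi\le\frac34\}$, and suppose that $|F|\ge\eta>0$ on $\partial O$. If $\lambda>8\log(M/\eta)$, then every zero in $O$ is resolved.
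\end{lemma}
\begin{proof}
The zeros in $O$ form a compact analytic set, which is finite. On $\partial O$ we have $u\ge b:=2\log\eta-3\lambda/4$. On $\partial\Omega$ we have $u\le2\log M-\lambda<b$. So $\{u\ge b\}$ is a closed subset of $\overline\Omega$ that avoids $\partial\Omega$.
\end{proof}

The next lemma goes back to \citet{tougeron}. We include the standard proof.

\begin{lemma}\label{lem:jets}
For every $q$ there are $D$ and a complex algebraic set of codimension at least $q$, in the space of $D$-jets at $0$ of holomorphic maps $\CC^d\to\CC^d$, that contains the jet of every germ with a nonisolated zero at $0$.
\end{lemma}
\begin{proof}
Let $\mathcal O$ be the ring of holomorphic germs at $0$, with maximal ideal $\mathfrak m$. For $f(0)=0$, put $\ell_j(f)=\dim\mathcal O/((f)+\mathfrak m^{j+1})$. This depends only on the $j$-jet of $f$, and $\ell_0=1$. If $\ell_j=\ell_{j-1}$, then Nakayama's lemma gives $\mathfrak m^j\subset(f)$, so the zero is isolated. A germ with a nonisolated zero therefore has its $D$-jet in
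\[
T_D=\{f(0)=0,\ \ell_j(f)\ge j+1\text{ for all }j\le D\}.
\]
This set is algebraic, since it is defined by rank conditions. For $D'>D$, the set $T_{D'}$ lies in the preimage of $T_D$ under truncation.

In each irreducible component of $T_D$, choose a polynomial $f$ of degree at most $D$. The polynomial map $f+(w_1^{D+1},\dots,w_d^{D+1})$ is proper, so its zeros are isolated and its numbers $\ell_j$ are bounded. For large $D'$, its jet is not in $T_{D'}$. Thus $T_{D'}$ meets the irreducible preimage of each component in a proper algebraic subset, and has larger codimension than $T_D$. Iterating proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:resolved}]
(i) We have $u\le C-(\lambda-\deg F)\log(1+|w|^2)$, so every superlevel set of $u$ is compact. Take $O$ to be a small ball around the zero, and $b=\min_{\partial O}u$.

(ii) Cauchy's estimates on complex lines through the solution $z$ give $\|DF(z)\|\le M/\rho$ and
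\[
|F(z+h)-DF(z)h|\le2M|h|^2/\rho^2\qquad\text{for }|h|\le\rho/2 .
\]
On the sphere $|h|=\sigma\rho^2/(4M)\le\rho/4$, it follows that $|F|\ge\eta:=\sigma^2\rho^2/(8M)$. Since $M/\eta<(3M/(\rho\sigma))^2$, Lemma~\ref{lem:sphere} applies.

(iii) The family has a common bound $M$, and the set $\{(\theta,z)\in\Theta\times X:F_\theta(z)=0\}$ is compact. For each of its points $(\theta_0,z_0)$, choose a ball $O$ centered at $z_0$, of radius at most $\rho$, and $\eta>0$ with $|F_{\theta_0}|\ge2\eta$ on $\partial O$. Then $|F_\theta|\ge\eta$ on $\partial O$ for all $\theta$ in a neighborhood $\mathcal N$ of $\theta_0$. Finitely many of the sets $\mathcal N\times O$ cover the compact set. Apply Lemma~\ref{lem:sphere} with the smallest of the corresponding values of $\eta$.

(iv) Take $D$ and the algebraic set $T$ from Lemma~\ref{lem:jets}, with $q=k+d+1$. Let $\mathcal P$ be the space of real polynomial maps of degree at most $D$. The real points $T_\R$ of $T$ form a finite union of manifolds of dimension at most $\dim\mathcal P-q$.

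Suppose that $F_\theta+P$ has a nonisolated zero at $x\in X$. Its $D$-jet $\tau$ at $x$ lies in $T_\R$, and $P$ is determined by $(\theta,x,\tau)$. By Cauchy's estimates, this dependence is locally Lipschitz. So the exceptional $P$ lie in a locally Lipschitz image of $\Theta\times X\times T_\R$. This image has Hausdorff dimension at most $\dim\mathcal P-1$, and is therefore null.
\end{proof}

\section{Statistical Arguments}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.}
Let $F\in\mathcal H$. Then $|F-\theta|\le M:=1+\sqrt d$ on $\overline\Omega$, and $\|DF\|\le1/\rho$ on $X$. Put $\sigma=3M\rho^{-1}e^{-\lambda/16}$, and let $X_\sigma\subset X$ be the set where the least singular value of $DF$ is below $\sigma$. By Proposition~\ref{prop:resolved}(ii), the problem $F-\theta$ is resolved unless $\theta\in F(X_\sigma)$. The area formula gives
\[
\vol F(X_\sigma)\le\int_{X_\sigma}|\det DF|\le\sigma\rho^{1-d}\vol X .
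\]
Together with Theorem~\ref{thm:inference}(i), this gives $R_N\le Ce^{-\lambda/16}+p^{-1}e^{-pN}$. For $\lambda=N^{1/(d+1)}$ we have $p^{-1}=\lambda^d/c_\psi$ and $pN=c_\psi\lambda$. The upper bound follows.

\emph{Lower bound.}
Suppose that $|\operatorname{Im}w_j|\le h$ on $\overline\Omega$ for all $j$, and that $X$ contains a coordinate cube of side $\ell$. Put $\varepsilon=e^{-hL}/\sqrt d$ and $F=\varepsilon(\sin Lw_j)_j$. Then $F\in\mathcal H$. With probability $\varepsilon^d$, all $|\theta_j|$ are below $\varepsilon$. In that case $F-\theta$ has at least $K_L:=\lfloor L\ell/2\pi\rfloor^d$ solutions, and $K_L\ge2$ for large $L$. Under any method, one of them has basin size at most $1/K_L$. Hence
\begin{equation}\label{eq:lower}
R_N\ge\varepsilon^d(1-1/K_L)^N\ge\varepsilon^de^{-2N/K_L}.
\end{equation}
Taking $L=N^{1/(d+1)}$ gives the lower bound.
\end{proof}

For the unit ball of $C^k(X)$, the same example is admissible with $\varepsilon=cL^{-k}$. Taking $L=N^{1/d}$ in \eqref{eq:lower} gives $R_N\ge c'N^{-k}$, as stated in Section~\ref{sec:limits}.

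\section{Application}\label{app:logit}

We use the following case of Theorem~3 of \citet{ax}. Let $r\ge1$, and let $y_1,\dots,y_r$ be holomorphic germs in one variable that vanish at $0$ and are linearly independent over $\Q$. Then the field $\CC(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\CC$.

\begin{proof}[Proof of Theorem~\ref{thm:logit}]
\emph{Step 1: a common box.}
Write $\kappa=x-c$ for the markups. Then
\[
F_j=\sum_ia_i\alpha_iS_{ij}\Bigl(\frac1{\alpha_i}+\sum_{k\sim j}S_{ik}\kappa_k-\kappa_j\Bigr).
\]
Let $x$ be a real solution, and let $\kappa_j$ be its smallest markup. If $\kappa_j\le0$, then $\sum_{k\sim j}S_{ik}\kappa_k\ge\kappa_j$, so $F_j>0$. Hence all markups are positive. It follows that
\[
S_{ik}\kappa_k\le e^{\delta_{ik}-\alpha_ic_k}\kappa_ke^{-\alpha_i\kappa_k}\le e^{\delta_{ik}-\alpha_ic_k}/\alpha_i .
\]
Each $\kappa_j$ is a weighted average over $i$ of $1/\alpha_i+\sum_{k\sim j}S_{ik}\kappa_k$, so it is bounded uniformly on $\Theta$. Choose a box $X$ that contains all real solutions for all $\theta\in\Theta$.

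\emph{Step 2: a common design.}
Let $\bar\alpha$ bound the price coefficients on $\Theta$. If $|\operatorname{Im}w_j|<\pi/(2\bar\alpha)$ for all $j$, then each denominator in $S_{ij}(w)$ has real part above one. So $F$ is holomorphic in this tube and jointly continuous in $(\theta,w)$. In Remark~\ref{rem:ellipsoid}, take $r<\pi/(2\bar\alpha)$, and take $R$ so large that $X\subset\{\psi\le\frac12\}$. The problems then form a compact family.

\emph{Step 3: every real solution is isolated.}
At real $x$, the matrix $\Delta$ is strictly diagonally dominant, since
\[
\Delta_{jj}-\sum_{k\ne j}|\Delta_{jk}|=\sum_ia_i\alpha_iS_{ij}\Bigl(1-\sum_{k\sim j}S_{ik}\Bigr)>0 .
\]
It is therefore invertible near every real point. Suppose that a real solution $z$ is not isolated. By the curve selection lemma for complex analytic sets, there is a nonconstant holomorphic germ $w(t)$ with $w(0)=z$ and $F(w(t))=0$. Along it,
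\[
w=c+\Delta(w)^{-1}S(w).
\]
So each $w_j(t)$ lies in the field generated over $\CC$ by the germs $e^{-\alpha_iw_k(t)}$.

From the finitely many germs $\alpha_i(w_k(t)-z_k)$, choose a basis $y_1,\dots,y_r$ of their span over $\Q$. Since $w$ is nonconstant, $r\ge1$. Each $e^{-\alpha_iw_k}$ is algebraic over $\mathbb K=\CC(e^{y_1},\dots,e^{y_r})$. Hence so is each $w_j$, and so is each $y_l$. The field $\mathbb K(y_1,\dots,y_r)$ thus has transcendence degree at most $r$ over $\CC$. This contradicts Ax's theorem.

\emph{Step 4: conclusion.}
By Proposition~\ref{prop:resolved}(iii), every member of the family is resolved for $\lambda\ge\lambda_0$. Theorem~\ref{thm:equal} gives the basin sizes, and hence $K\le1/p$.

Finally, on $\R^d$ write $F=\Delta\,(c-\Gamma)$, where $\Gamma(x)=x-\Delta(x)^{-1}S(x)$ does not depend on $c$. At a solution, $DF=-\Delta\,D\Gamma$. All real solutions are therefore regular when $c$ is a regular value of $\Gamma$. By Sard's theorem, this holds for almost every $c$.
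\end{proof}

\end{document}
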